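\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}

\title{Optimal recoverability for Holevo's just-as-good fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holevo's just-as-good fidelity $F_H$ of two finite-dimensional quantum states cannot
decrease under a partial trace. Wilde showed that $\sqrt{F_H}$ increases by at least a
constant times $\lambda\varepsilon^3$, where $\varepsilon$ is the normalized trace
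distance of one state from its Petz recovery and $\lambda>0$ is a lower bound on the
eigenvalues of the other state. We prove that the increase is at least
$\sqrt{\lambda}\,\varepsilon^2/\min\{2d+1,\ln(20/\varepsilon)\}$, where $d$ is the
dimension of the system that is kept. This is optimal within a factor of $54$ whenever
$d\geq2$, $\lambda\leq1/(64d)$, and $\varepsilon\leq1/4$. In particular, the logarithm is
necessary for the Petz channel. We also give bounds with optimal exponents in which a
R\'enyi divergence takes the place of $\lambda$, and we show that the averaged rotated
Petz channel achieves a remainder of order $\sqrt{\lambda}\,\varepsilon^2$, with neither
a logarithm nor a dimension factor. The appendix extends the bounds for the Petz channel
to arbitrary quantum channels, under the usual support condition.
\end{abstract}

\section{Introduction}

In 1972, Holevo \cite{Holevo} compared the trace distance of two quantum states $\rho$
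and $\sigma$ with the quantity
\begin{equation}
F_H(\rho,\sigma)\equiv\left[\Tr\{\sqrt\rho\sqrt\sigma\}\right]^2,
\end{equation}
now called his just-as-good fidelity, and found that each controls the other:
\begin{equation}
1-\sqrt{F_H}(\rho,\sigma)\leq\tfrac12\|\rho-\sigma\|_1\leq\sqrt{1-F_H(\rho,\sigma)}.
\end{equation}
Petz's theory of quasi-entropies \cite{P86} later showed that $F_H$ cannot decrease when
a quantum channel acts on both states. For a partial trace, this says that
\begin{equation}
\delta\equiv\sqrt{F_H}(\rho_A,\sigma_A)-\sqrt{F_H}(\rho_{AB},\sigma_{AB})\geq0.
\label{eq:delta}
\end{equation}
When $\sigma_{AB}>0$, equality holds exactly if the Petz recovery channel
\cite{Petz1986,Petz1988}
\begin{equation}
\cR^\sigma(\cdot)\equiv\sigma_{AB}^{1/2}
\left[\sigma_A^{-1/2}(\cdot)\sigma_A^{-1/2}\otimes I_B\right]\sigma_{AB}^{1/2}
\end{equation}
maps $\rho_A$ back to $\rho_{AB}$. It is natural to ask how small $\delta$ can be for a
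given recovery error
\begin{equation}
\varepsilon\equiv\tfrac12\left\|\cR^\sigma(\rho_A)-\rho_{AB}\right\|_1\in[0,1].
\label{eq:eps}
\end{equation}

Using a method of Carlen and Vershynina \cite{CV17}, Wilde \cite{W18} proved for states
with $\sigma_{AB}>0$ that
\begin{equation}
\delta\geq\frac{\pi^2}{54}\,\lambda_{\min}(\sigma_{AB})\,\varepsilon^3.
\label{eq:wilde}
\end{equation}
Carlen and Vershynina treated a broad class of quasi-entropies in \cite{CV18}. Gao and
Wilde \cite{GW21} replaced the minimum eigenvalue by a R\'enyi quantity. For instance,
\cite[Eq.~(49)]{GW21} reads
\begin{equation}
\delta\geq\frac{\pi^4}{12500}\,
\frac{\varepsilon^5}{\Tr\{\rho_{AB}^2\sigma_{AB}^{-1}\}}.
\label{eq:gw}
\end{equation}
More is known for the loss of quantum relative entropy. It controls the recovery fidelity
of an average of rotated Petz channels \cite{Junge}, and Yang \cite{Yang} recently proved
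that it controls $\varepsilon^2$, with a coefficient depending on the spectra of the
states. Those results do not concern the quantity $\delta$.

Our main result determines the order of the best remainder term for $F_H$. If $\rho_{AB}$
is a density operator, $\sigma_{AB}$ is positive semi-definite with $\sigma_A>0$, and
$d=\dim A$, then
\begin{equation}
\sqrt{F_H}(\rho_A,\sigma_A)\geq\sqrt{F_H}(\rho_{AB},\sigma_{AB})
+\frac{\sqrt{\lambda_{\min}(\sigma_A)}\;\varepsilon^2}{\min\{2d+1,\ \ln(20/\varepsilon)\}}.
\label{eq:main}
\end{equation}
For states this is stronger than \eqref{eq:wilde} whenever $\varepsilon>0$, because
$\lambda_{\min}(\sigma_{AB})\leq\lambda_{\min}(\sigma_A)\leq1$ and
$\varepsilon\ln(20/\varepsilon)\leq\ln20<54/\pi^2$.

Theorem~\ref{thm:opt} shows that \eqref{eq:main} is optimal within a factor of $54$,
simultaneously in the dimension $d\geq2$, the eigenvalue bound (up to $1/(64d)$), and the
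error (up to $1/4$). It also finds the leading constants in both regimes. The coefficient
$2d+1$ cannot be lowered below $2d$. In unrestricted dimension, the least value of
$\delta/\sqrt{\lambda_{\min}(\sigma_A)}$ is asymptotic to
$\frac\pi2\varepsilon^2/\ln(1/\varepsilon)$ as $\varepsilon\to0$. One consequence is that
the cube in \eqref{eq:wilde} cannot simply be replaced by a square, with any absolute
constant.

We obtain two further bounds. First, the minimum eigenvalue can be exchanged for a
Petz--R\'enyi divergence of any order greater than one, with optimal exponents
(Theorems~\ref{thm:main} and~\ref{thm:opt}). At order two this gives
$\delta\geq\frac e{14}\varepsilon^3[\Tr\{\rho_A^2\sigma_A^{-1}\}]^{-1/2}$, which improves
\eqref{eq:gw}. Second, a different recovery channel avoids the logarithm. For
$\sigma_{AB}>0$, the error $\bar\varepsilon$ of the averaged channel of \cite{Junge}
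obeys
\begin{equation}
\delta\geq\frac{2}{3\pi^2}\sqrt{\lambda_{\min}(\sigma_{AB})}\;\bar\varepsilon^{\,2},
\label{eq:avg-intro}
\end{equation}
and no recovery channel chosen independently of $\rho_{AB}$ admits a constant larger than
$2\sqrt2$ here (Theorem~\ref{thm:avg}).

The proof of \eqref{eq:main} rests on an identity: $\delta$ is the Dirichlet energy of an
explicit curve that starts at a vector controlling $\varepsilon$ and ends at zero. The
curve is a sum of decaying exponentials, so that the problem becomes one of approximation
theory. Two of the ingredients have close precedents. Exponentials of the square root of
a modular operator are central to the work of Vernooij and Wirth on quantum Markov
semigroups \cite{VW23,VW26}. Our counting of exponents is of the same kind as Yang's
counting of frequencies for the relative entropy \cite{Yang}.

Section~\ref{sec:bg} sets notation and records two scalar facts.
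Section~\ref{sec:gen} proves a general lemma on energies, and Section~\ref{sec:app}
derives \eqref{eq:main} from it. Section~\ref{sec:opt} constructs the matching examples,
and Section~\ref{sec:avg} proves \eqref{eq:avg-intro}. The appendix treats the Petz map
of an arbitrary channel.

\section{Background and Notation}
\label{sec:bg}

All systems are finite dimensional. We write $\langle x,y\rangle=\Tr\{x^\dag y\}$ and
$\|x\|_2^2=\langle x,x\rangle$. For a finite family of operators,
$\|(x_k)_k\|_2^2=\sum_k\|x_k\|_2^2$. An operator $x$ on $A$ is identified with
$x\otimes I_B$ when it multiplies an operator on $AB$. Remainder terms are understood to
be zero when $\varepsilon=0$. For $m>0$, the Petz--R\'enyi divergence of order $1+m$ is
\begin{equation}
D_{1+m}(\omega\|\tau)\equiv\frac1m\ln\Tr\{\omega^{1+m}\tau^{-m}\}.
\end{equation}
For rectangular matrices with $\|x\|_2=\|y\|_2=1$, we use the estimate
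\cite[Lemma~2.2]{CV17}
\begin{equation}
\tfrac12\|x^\dag x-y^\dag y\|_1\leq\|x-y\|_2,
\label{eq:cv}
\end{equation}
which follows from $x^\dag x-y^\dag y=x^\dag(x-y)+(x-y)^\dag y$ and H\"older's
inequality.

The first scalar fact belongs to the classical theory of M\"untz systems (see
\cite{BEZ}, and compare \cite[Lemma~IV.1]{Yang}). We include a proof because our examples
are built from the extremal function.

\begin{lemma}
\label{lem:muntz}
Let $u_1,\dots,u_n>0$ be distinct, and set
\begin{equation}
\kappa=\sum_j\frac2{u_j},\qquad
c_j=2\prod_{k\neq j}\frac{u_k+u_j}{u_k-u_j},\qquad
f(t)=\sum_jc_je^{-u_jt}.
\label{eq:cj}
\end{equation}
Then $\int_0^\infty f=\int_0^\infty f^2=\kappa$. Every complex linear combination $h$ of
the functions $e^{-u_jt}$ satisfies $|h(0)|^2\leq\kappa\int_0^\infty|\dot h|^2$.
\end{lemma}

\begin{proof}
Let $b(z)=\prod_j(u_j-z)/(u_j+z)$. By partial fractions,
\begin{equation}
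\frac{1-b(z)}z=\sum_j\frac{c_j}{z+u_j}=\int_0^\infty f(t)e^{-zt}\dd t.
\end{equation}
Letting $z\to0$ gives $\int f=\kappa$. Taking $z=u_j$ shows that $\int fh=\int h$ for
every $h$ in the span of the $e^{-u_jt}$. In particular $\int f^2=\kappa$ and
$h(0)=-\int\dot h=-\int f\dot h$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

The second fact concerns a function of Chebyshev type. For $a>0$, define
\begin{equation}
\Theta_a(z)\equiv\frac{\cosh(a\arccos z)}{\cosh(\pi a/2)}.
\end{equation}
Since $\cosh$ is even, $\Theta_a$ is analytic on $\mathbb C\setminus(-\infty,-1]$. For
real $x$ we have
\begin{equation}
\Theta_a(\cosh x)=\cos(ax)\sech(\pi a/2),\qquad
\re\Theta_a(i\sinh x)=\cos(ax).
\label{eq:theta}
\end{equation}

\begin{lemma}
\label{lem:cheb}
We have $|\Theta_a(z)|\leq1$ for $\re z\geq0$. There is a function
$g_a\in L^2(0,\infty)$ such that $\int_0^\infty|g_a|^2\leq a$ and
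$\Theta_a(u)=1-u\int_0^\infty g_a(t)e^{-ut}\dd t$ for all $u>0$.
\end{lemma}

\begin{proof}
The first claim holds because $|\re\arccos z|\leq\pi/2$ when $\re z\geq0$. Since
$\Theta_a(0)=1$, the function $(1-\Theta_a(z))/z$ is analytic and $O(1/(1+|z|))$ on the
closed right half-plane. By the Paley--Wiener theorem, it is the Laplace transform of
some $g_a\in L^2(0,\infty)$. Use $|1-\Theta_a|^2\leq2(1-\re\Theta_a)$, Plancherel's
theorem, \eqref{eq:theta}, and an integration by parts to get
\[
\int_0^\infty|g_a|^2
\leq\frac2\pi\int_0^\infty\frac{(1-\cos ax)\cosh x}{\sinh^2x}\dd x
=\frac{2a}\pi\int_0^\infty\frac{\sin ax}{\sinh x}\dd x
=a\tanh\frac{\pi a}2\leq a.
\]
\end{proof}

\section{General statement for energies}
\label{sec:gen}

Let $\omega$ be a positive definite density operator and $\tau$ a positive definite
operator on $\mathbb C^d$. Write the spectral decompositions of their square roots as
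\begin{equation}
r\equiv\omega^{1/2}=\sum_ir_i|\phi_i\rangle\langle\phi_i|,\qquad
q\equiv\tau^{1/2}=\sum_jq_j|\chi_j\rangle\langle\chi_j|.
\end{equation}
Put $u_{ij}=q_j/r_i$ and $p_{ij}=r_i^2|\langle\phi_i|\chi_j\rangle|^2$. The $p_{ij}$ form
a probability distribution. For a function $\Theta$ on $(0,\infty)$, define
\begin{equation}
y_\Theta\equiv\sum_{i,j}\Theta(u_{ij})\,r_i\langle\phi_i|\chi_j\rangle\,
|\phi_i\rangle\langle\chi_j|,
\qquad\text{so that}\qquad
\|y_\Theta\|_2^2=\sum_{i,j}p_{ij}|\Theta(u_{ij})|^2.
\label{eq:ytheta}
\end{equation}
Let $y(t)$ denote $y_\Theta$ for $\Theta(u)=e^{-tu}$. Then $y(t)\to0$ exponentially as
$t\to\infty$, and
\begin{equation}
y(0)=r,\qquad r\dot y=-yq,\qquad
2\int_0^\infty\|\dot y\|_2^2\dd t=\sum_{i,j}p_{ij}u_{ij}=\Tr\{rq\}.
\label{eq:flow}
\end{equation}

We call a linear map $\cL$ \emph{admissible} if, for some operators $X_k,Y_k$ on
$\mathbb C^d$,
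\begin{equation}
\cL(x)=(X_kx-xY_k)_k,\qquad\sum_kX_k^\dag X_k=\sum_kY_kY_k^\dag=I.
\end{equation}
Both families $(X_kx)_k$ and $(xY_k)_k$ then have norm $\|x\|_2$, so that
$\|\cL(x)\|_2\leq2\|x\|_2$.

\begin{lemma}
\label{lem:gen}
Let $\cL$ be admissible and $\lambda=\lambda_{\min}(\tau)$. Suppose that numbers
$\varepsilon\in[0,1]$ and $\delta$ satisfy
\begin{equation}
\varepsilon\leq\|\cL(r)\|_2,\qquad
\int_0^\infty\|\cL(\dot y(t))\|_2^2\dd t\leq\delta.
\label{eq:hyp}
\end{equation}
Then for all $\theta\in(0,1)$ and $m>0$,
\begin{align}
\delta&\geq\frac{\sqrt\lambda\,\varepsilon^2}{2d+1},\label{eq:b-dim}\\
\delta&\geq\frac\pi2(1-\theta)^2\,
\frac{\sqrt\lambda\,\varepsilon^2}{\ln(4/(\theta\varepsilon))},\label{eq:b-log}\\
\delta&\geq\frac e{2m}\,e^{-D_{1+m}(\omega\|\tau)/2}\,
\varepsilon^2\left(\frac\varepsilon7\right)^{1/m}.\label{eq:b-mom}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $\varepsilon>0$. Fix $i,j,k$ and consider the matrix element
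\[
h(t)=\langle\phi_i|X_ky(t)-y(t)Y_k|\chi_j\rangle.
\]
Its first term involves only the column $y(t)|\chi_j\rangle$, and its second term only
the row $\langle\phi_i|y(t)$. Thus $h$ is a combination of exponentials whose rates are
among the numbers $u_{i'j}$ and $u_{ij'}$. The sum of the reciprocals of the distinct
rates is at most
\[
\sum_{i'\neq i}\frac{r_{i'}}{q_j}+\sum_{j'}\frac{r_i}{q_{j'}}
\leq\frac1{\sqrt\lambda}\Big(\sum_{i'\neq i}r_{i'}+d\,r_i\Big)
\leq\frac{\sqrt{d-1+d^2}}{\sqrt\lambda}\leq\frac{d+1/2}{\sqrt\lambda},
\]
where we used Cauchy--Schwarz and $\sum_ir_i^2=1$. Lemma~\ref{lem:muntz} gives
$|h(0)|^2\leq(2d+1)\lambda^{-1/2}\int|\dot h|^2$. Summing over $i,j,k$ proves
\eqref{eq:b-dim}.

Next let $g\in L^2(0,\infty)$ and $\Theta(u)=1-u\int_0^\infty g(t)e^{-ut}\dd t$. By
\eqref{eq:ytheta}, $r=y_\Theta-\int_0^\infty g\,\dot y\dd t$. Applying $\cL$ and then
Cauchy--Schwarz, we find that
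\begin{equation}
\varepsilon\leq\|g\|_{L^2}\sqrt\delta+2\|y_\Theta\|_2.
\label{eq:master}
\end{equation}

Take $g(t)=g_a(\sqrt\lambda\,t)$ from Lemma~\ref{lem:cheb}, for which
$\Theta(u)=\Theta_a(u/\sqrt\lambda)$ and $\|g\|_{L^2}^2\leq a/\sqrt\lambda$. Since
$u_{ij}\geq\sqrt\lambda$, \eqref{eq:theta} gives $\|y_\Theta\|_2\leq\sech(\pi a/2)$.
Therefore
\[
\varepsilon\leq\big(a\delta/\sqrt\lambda\big)^{1/2}+4e^{-\pi a/2}.
\]
The choice $a=\frac2\pi\ln(4/(\theta\varepsilon))$ makes the last term
$\theta\varepsilon$ and proves \eqref{eq:b-log}.

Finally, let $g$ be the indicator function of $[0,T]$. Then
$\Theta(u)=e^{-Tu}\leq(m/(eTu))^m$. Since
$\sum_{i,j}p_{ij}u_{ij}^{-2m}=\Tr\{\omega^{1+m}\tau^{-m}\}$, the choice
\[
T=\frac me\,e^{D_{1+m}(\omega\|\tau)/2}\,(7/\varepsilon)^{1/m}
\]
gives $\|y_\Theta\|_2\leq\varepsilon/7$. Now \eqref{eq:master} yields
$\delta\geq(5\varepsilon/7)^2/T\geq\varepsilon^2/(2T)$, which is \eqref{eq:b-mom}.
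\end{proof}

\section{Application to Holevo's just-as-good fidelity}
\label{sec:app}

We now exhibit an admissible map whose energy is exactly the increase of $\sqrt{F_H}$.

\begin{theorem}
\label{thm:main}
Let $\rho_{AB}$ be a density operator and $\sigma_{AB}$ a positive semi-definite operator
with $\sigma_A>0$. Define $\delta$ and $\varepsilon$ by \eqref{eq:delta} and
\eqref{eq:eps}. Then \eqref{eq:b-dim}--\eqref{eq:b-mom} hold with $\omega=\rho_A$,
$\tau=\sigma_A$, $d=\dim A$, and $\lambda=\lambda_{\min}(\sigma_A)$. In particular,
\eqref{eq:main} holds.
\end{theorem}

\begin{proof}
All quantities involved are continuous in $\rho_{AB}$, so we may assume that $\rho_A>0$.
With $r=\rho_A^{1/2}$ and $q=\sigma_A^{1/2}$, define for an operator $x$ on $A$
\begin{equation}
\cL(x)\equiv\rho_{AB}^{1/2}\,r^{-1}x-x\,q^{-1}\sigma_{AB}^{1/2}.
\end{equation}
In an orthonormal basis of $B$, the blocks of $\cL(x)$ are $X_{kl}x-xY_{kl}$, where
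\[
X_{kl}=\langle k|_B\,\rho_{AB}^{1/2}|l\rangle_B\,r^{-1},\qquad
Y_{kl}=q^{-1}\langle k|_B\,\sigma_{AB}^{1/2}|l\rangle_B.
\]
These satisfy $\sum X_{kl}^\dag X_{kl}=r^{-1}\rho_Ar^{-1}=I$ and
$\sum Y_{kl}Y_{kl}^\dag=q^{-1}\sigma_Aq^{-1}=I$. Hence $\cL$ is admissible.

We have $\cL(r)=\rho_{AB}^{1/2}-W$ with $W=rq^{-1}\sigma_{AB}^{1/2}$, and
$W^\dag W=\cR^\sigma(\rho_A)$. So $\varepsilon\leq\|\cL(r)\|_2$ by \eqref{eq:cv}.

To compute the energy, set $z(t)=r^{-1}y(t)$. By \eqref{eq:flow}, $\dot y=r\dot z=-zq$,
and thus
\[
\cL(\dot y)=\rho_{AB}^{1/2}\dot z+z\,\sigma_{AB}^{1/2}.
\]
Each of the two terms has norm $\|\dot y\|_2$, and the cross term is a total derivative:
\begin{equation}
\|\cL(\dot y)\|_2^2=2\|\dot y\|_2^2
+\frac{\mathrm d}{\mathrm dt}\Tr\big\{z^\dag\rho_{AB}^{1/2}z\,\sigma_{AB}^{1/2}\big\}.
\end{equation}
Since $z(0)=I$ and $z(t)\to0$, integrating and using \eqref{eq:flow} gives
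\begin{equation}
\int_0^\infty\|\cL(\dot y)\|_2^2\dd t
=\Tr\{\rho_A^{1/2}\sigma_A^{1/2}\}-\Tr\{\rho_{AB}^{1/2}\sigma_{AB}^{1/2}\}=\delta.
\label{eq:identity}
\end{equation}
Lemma~\ref{lem:gen} therefore applies. For \eqref{eq:main}, combine \eqref{eq:b-dim} with
\eqref{eq:b-log} at $\theta=1/5$, noting that $\frac\pi2(4/5)^2>1$.
\end{proof}

\section{Optimality}
\label{sec:opt}

In this section $\rho_{AB}$ and $\sigma_{AB}$ range over states with $\sigma_{AB}>0$, and
$\lambda=\lambda_{\min}(\sigma_A)$. All the examples have a qubit as the system $B$.

\begin{theorem}
\label{thm:opt}
The bounds of Theorem~\ref{thm:main} are optimal in the following senses.
\begin{enumerate}
\item[(a)] Let $d\geq2$, $0<\ell\leq1/(64d)$, and $0<\eta\leq1/4$. Over all pairs with
$\dim A=d$, $\lambda_{\min}(\sigma_{AB})\geq\ell$, and $\varepsilon\geq\eta$,
\begin{equation}
\frac{\sqrt\ell\,\eta^2}{L}\leq\inf\delta\leq54\,\frac{\sqrt\ell\,\eta^2}{L},
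\qquad L\equiv\min\{2d+1,\ln(20/\eta)\}.
\end{equation}
\item[(b)] Over all pairs with $\dim A=d$ and $\varepsilon>0$, the infimum of
$\delta/(\sqrt\lambda\,\varepsilon^2)$ lies between $1/(2d+1)$ and $1/(2d)$.
\item[(c)] Over all pairs with $\varepsilon\geq\eta$, in all dimensions,
\begin{equation}
\inf\frac\delta{\sqrt\lambda}=\Big(\frac\pi2+o(1)\Big)\frac{\eta^2}{\ln(1/\eta)}
\qquad(\eta\to0).
\end{equation}
\item[(d)] Let $m>0$, $M\geq2$, and $0<\eta\leq1/4$. There is a pair of two-qubit states
with $\varepsilon\geq\eta$ and $\delta\leq\frac83M^{-1/2}\eta^2(4\eta)^{1/m}$, for which
$e^{D_{1+m}}\leq9\cdot2^{1/m}M$ both before and after the partial trace. Thus, for each
$m$, neither exponent in \eqref{eq:b-mom} can be improved.
\end{enumerate}
\end{theorem}

Part (a) also settles the problem in the two parameters of \eqref{eq:wilde}. If
$\lambda_{\min}(\sigma_{AB})\geq\ell$, then $d\leq1/\ell$. Conversely, we can take
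$d=\lfloor1/(64\ell)\rfloor$ in (a). So for $\ell\leq1/128$ and $\eta\leq1/4$, the
infimum of $\delta$ over all dimensions is, up to absolute constants,
\begin{equation}
\frac{\sqrt\ell\,\eta^2}{\min\{1/\ell,\ \ln(1/\eta)\}}.
\end{equation}
In particular, the best purely quadratic remainder has a coefficient of order
$\ell^{3/2}$.

The examples come from the following construction.

\begin{lemma}
\label{lem:ex}
Let $q$ and $G$ be real symmetric $d\times d$ matrices, and let $\psi\in\mathbb R^d$ be a
unit vector. Suppose that $\Tr\{q^2\}=1$, $q\geq\sqrt\mu\,I$, and
$\|G\|_\infty=s\sqrt\mu$, with $\mu>0$ and $0<s\leq1/2$. Set $C=(q^2-G^2)^{1/2}$,
$v=\|Gq^{-1}\psi\|$, and
\begin{equation}
\rho_{AB}=\psi\psi^T\otimes\frac{I_B}2,\qquad
\sigma_{AB}=\frac12(C+G)^2\otimes|0\rangle\langle0|
+\frac12(C-G)^2\otimes|1\rangle\langle1|.
\end{equation}
Then $\sigma_A=q^2$, $\lambda_{\min}(\sigma_{AB})\geq\mu/16$, and
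\begin{equation}
\varepsilon\geq v\sqrt{1-v^2},\qquad
\delta\leq\frac1{1-s^2}\int_0^\infty\|Ge^{-tq}\psi\|^2\dd t.
\label{eq:ex}
\end{equation}
\end{lemma}

\begin{proof}
We have $\sigma_A=C^2+G^2=q^2$. Also $C\geq cI$ with $c=\sqrt{(1-s^2)\mu}$, and so
$C\pm G\geq\frac{\sqrt3-1}2\sqrt\mu\,I>0$. This gives the eigenvalue bound, and it shows
that the blocks of $\sigma_{AB}^{1/2}$ are $(C\pm G)/\sqrt2$.

Put $x=Cq^{-1}\psi$ and $w=Gq^{-1}\psi$, so that $\|w\|=v$ and $\|x\|^2=1-v^2$. The
blocks of $\cR^\sigma(\rho_A)$ are $\frac12(x\pm w)(x\pm w)^T$. By the triangle
inequality,
\[
\varepsilon=\frac14\sum_\pm\big\|(x\pm w)(x\pm w)^T-\psi\psi^T\big\|_1
\geq\frac12\|xw^T+wx^T\|_1=\|x\|\,\|w\|.
\]

Next, $\delta=\psi^TE\psi$ with $E=q-C$. The identities $qE+Eq=G^2+E^2$ and $CE+Eq=G^2$
imply that
\[
E=\int_0^\infty e^{-tq}(G^2+E^2)e^{-tq}\dd t,\qquad
E=\int_0^\infty e^{-t'C}G^2e^{-t'q}\dd t'.
\]
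Write $\varphi(t)=\|Ge^{-tq}\psi\|$. The first formula gives
$\delta=\int\varphi^2+\int\|Ee^{-tq}\psi\|^2\dd t$. The second gives
\[
\|Ee^{-tq}\psi\|\leq\|G\|_\infty\int_0^\infty e^{-ct'}\varphi(t+t')\dd t'.
\]
By Minkowski's inequality, the right side has $L^2(0,\infty)$ norm at most
$(\|G\|_\infty/c)\|\varphi\|_{L^2}$. Since $\|G\|_\infty^2/c^2=s^2/(1-s^2)$, the bound on
$\delta$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The lower bounds follow from Theorem~\ref{thm:main}, whose remainder terms increase with
$\varepsilon$ and $\lambda$. For (c), take $\theta=1/\ln(1/\eta)$ in \eqref{eq:b-log}.

For the upper bounds in (a)--(c), choose $n\leq d$ and $1\leq u_1<\dots<u_n$. Let
$\kappa$, $c_j$, and $f$ be as in \eqref{eq:cj}, and put $S=\sum_j|c_j|$. Take $q$
diagonal, with first $n$ entries $\sqrt\mu\,u_j$. Define unit vectors supported on these
coordinates by $\psi_j=\sqrt{|c_j|/S}$ and
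$\tilde\psi_j=\operatorname{sgn}(c_j)\psi_j$, and let
$G=s\sqrt\mu\,\tilde\psi\tilde\psi^T$. Then
\[
Ge^{-tq}\psi=s\sqrt\mu\,S^{-1}f(\sqrt\mu\,t)\,\tilde\psi,
\]
and $Gq^{-1}\psi$ is the integral of this vector over $t>0$. Lemmas~\ref{lem:muntz}
and~\ref{lem:ex} give, provided that $s\leq1/2$,
\begin{equation}
s=\frac{vS}\kappa,\qquad\varepsilon\geq v\sqrt{1-v^2},\qquad
\delta\leq\frac{\sqrt\mu\,v^2}{(1-s^2)\,\kappa}.
\label{eq:ex2}
\end{equation}
We treat $v$, rather than $s$, as the free parameter.

\emph{(a)} Take $\mu=16\ell$, $v=2\eta/\sqrt3$, and
\[
n=\min\Big\{d-1,\ 1+\Big\lfloor\log_{22}\frac1{4\eta}\Big\rfloor\Big\},\qquad
u_j=1+\frac{j-1}n.
\]
The first $n$ entries of $q^2$ are at most $4\mu\leq1/d$. We can therefore choose the
remaining entries to be at least $1/d\geq\mu$ and such that $\Tr\{q^2\}=1$. We have
$\kappa\geq\max\{2,n\}$ and
\[
S\leq\sum_{j=1}^n\frac{2(4n)^{n-1}}{(j-1)!\,(n-j)!}
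=\frac{2(8n)^{n-1}}{(n-1)!}\leq2(8e)^{n-1}\leq2\cdot22^{n-1}.
\]
Hence $s\leq2\eta\cdot22^{n-1}\leq1/2$. Since $v\leq1/2$, \eqref{eq:ex2} gives
$\varepsilon\geq\eta$ and $\delta\leq\frac{64}9\sqrt\ell\,\eta^2/n$. If $n=d-1$, then
$L\leq2n+3\leq5n$. Otherwise $L\leq\ln80+n\ln22\leq7.5\,n$. As
$\frac{64}9\cdot7.5<54$, this proves (a).

\emph{(b)} Take $n=d$ and $\mu=1/\sum_ju_j^2$, so that $\lambda\geq\mu$. Letting $v\to0$
in \eqref{eq:ex2} shows that the infimum is at most $1/\kappa$. Now let every $u_j$ tend
to $1$, so that $\kappa\to2d$.

\emph{(c)} Define $a$ by $a\cosh(\pi a/2)=1/\eta$, so that
$a\sim\frac2\pi\ln(1/\eta)$ as $\eta\to0$. Take
\[
n=d=\lceil a^2\rceil,\qquad x_j=\frac{\pi(j-1/2)}a,\qquad u_j=\cosh x_j,\qquad
\mu=\frac1{\sum_ju_j^2}.
\]
Since $\sech$ decreases on $(0,\infty)$ and has integral $\pi/2$,
\[
\kappa\geq\frac{2a}\pi\int_{x_1}^{x_{n+1}}\sech x\dd x=(1-o(1))\,a.
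\]
To bound $S$, note from \eqref{eq:theta} that the $u_j$ are zeros of $\Theta_a$. With
$b(z)=\prod_j(u_j-z)/(u_j+z)$, the quotient $\Theta_a/b$ is bounded and analytic on the
closed right half-plane, and it has modulus at most one on the imaginary axis. By the
Phragm\'en--Lindel\"of principle, $|\Theta_a/b|\leq1$ on the half-plane. Consequently
\[
\frac a{\sinh x_j\,\cosh(\pi a/2)}=|\Theta_a'(u_j)|\leq|b'(u_j)|=\frac1{u_j|c_j|}.
\]
Thus $|c_j|\leq\cosh(\pi a/2)/a=1/(a^2\eta)$, and $S\leq(1+o(1))/\eta$. Choose
$v\sim\eta$ with $v\sqrt{1-v^2}=\eta$. Then $s=O(1/a)\to0$, and \eqref{eq:ex2} gives
$\varepsilon\geq\eta$ and $\delta/\sqrt\lambda\leq(1+o(1))\,\eta^2/a$, as required.

\emph{(d)} Apply Lemma~\ref{lem:ex} with $\mu=(4\eta)^{2/m}/M\leq1/2$ and
\[
q^2=\operatorname{diag}(\mu,1-\mu),\qquad
G=\operatorname{diag}(\sqrt\mu/2,0),\qquad
\psi=\big(4\eta,\sqrt{1-16\eta^2}\big).
\]
Here $s=1/2$ and $v=2\eta$, so that $\varepsilon\geq\eta$ and
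$\delta\leq\frac83\sqrt\mu\,\eta^2$. Moreover,
\[
\Tr\{\rho_A^{1+m}\sigma_A^{-m}\}\leq16\eta^2\mu^{-m}+2^m\leq2M^m.
\]
The matrices $C\pm G$ are diagonal and at least $q/3$. Hence
\[
\Tr\{\rho_{AB}^{1+m}\sigma_{AB}^{-m}\}=\frac12\sum_\pm\psi^T(C\pm G)^{-2m}\psi
\leq2(9M)^m.
\]
\end{proof}

\section{Removing the logarithm by averaging}
\label{sec:avg}

The argument of this section is no harder for a general channel $\cN$, so we give it in
that setting. Write $\rho_0=\cN(\rho)$ and $\sigma_0=\cN(\sigma)$. With powers taken on
supports, the rotated Petz maps and their average \cite{Junge} are
\begin{align}
\cP_s(\cdot)&\equiv\sigma^{1/2-is}\,
\cN^\dag\big(\sigma_0^{-1/2+is}(\cdot)\sigma_0^{-1/2-is}\big)\,\sigma^{1/2+is},
\label{eq:rot}\\
\bar\cP&\equiv\int_{\mathbb R}\beta(s)\,\cP_s\dd s,\qquad
\beta(s)\equiv\frac\pi{2\cosh^2(\pi s)}.
\end{align}
The density $\beta$ has total mass one. The map $\bar\cP$ depends only on $\sigma$ and
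$\cN$, and $\bar\cP(\sigma_0)=\sigma$.

\begin{theorem}
\label{thm:avg}
Let $\rho$ be a density operator and $\sigma$ a positive semi-definite operator with
$\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Let $\lambda$ be the least
non-zero eigenvalue of $\sigma$, and let
$\bar\varepsilon=\frac12\|\bar\cP(\cN(\rho))-\rho\|_1$. Then
\begin{equation}
\delta\equiv\sqrt{F_H}(\cN(\rho),\cN(\sigma))-\sqrt{F_H}(\rho,\sigma)
\geq\frac2{3\pi^2}\sqrt\lambda\;\bar\varepsilon^{\,2}.
\label{eq:avg}
\end{equation}
If $\bar\cP$ is replaced by any recovery channel that depends only on $\sigma$ and $\cN$,
then \eqref{eq:avg} fails for every constant larger than $2\sqrt2$. This happens for each
$\lambda\in(0,1/4]$, already for two-qubit states and a partial trace.
\end{theorem}

\begin{proof}
Restrict the input to the support of $\sigma$ and the output to the support of
$\sigma_0$. By continuity we may assume that $\rho>0$, and then $\rho_0>0$ as well. We
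start from the framework of Petz \cite{P86} and the resolvent estimate of \cite{CV17}.
Define
\[
\Delta(x)=\rho x\sigma^{-1},\qquad\Delta_0(x)=\rho_0x\sigma_0^{-1},\qquad
V(x)=\cN^\dag(x\sigma_0^{-1/2})\,\sigma^{1/2},
\]
and put $\xi=\sigma^{1/2}$ and $\xi_0=\sigma_0^{1/2}$. Then $V\xi_0=\xi$ and
$V^\dag\xi=\xi_0$. The Schwarz inequality for $\cN^\dag$ gives
$V^\dag(\Delta+t)V\leq\Delta_0+t$ for $t>0$. So the vectors
$w_t=(\Delta+t)^{-1}\xi-V(\Delta_0+t)^{-1}\xi_0$ satisfy, on expanding the left side,
\begin{equation}
\langle w_t,(\Delta+t)w_t\rangle
\leq\langle\xi,(\Delta+t)^{-1}\xi\rangle-\langle\xi_0,(\Delta_0+t)^{-1}\xi_0\rangle
=\langle\xi,w_t\rangle.
\label{eq:res}
\end{equation}
As in \cite[Lemma~4.2]{GW21}, the formula
$x^{1/2+is}=\frac{\cosh\pi s}\pi\int_0^\infty t^{1/2+is}\big(\frac1t-\frac1{t+x}\big)\dd t$
implies that
\begin{equation}
V\Delta_0^{1/2+is}\xi_0-\Delta^{1/2+is}\xi
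=\frac{\cosh\pi s}\pi\int_0^\infty t^{1/2+is}\,w_t\dd t.
\label{eq:power}
\end{equation}
The integral converges absolutely, since $\|w_t\|_2=O((1+t)^{-2})$. Taking $s=0$, pairing
with $\xi$, and using \eqref{eq:res}, we obtain
\begin{equation}
\int_0^\infty t^{1/2}\langle w_t,(\Delta+t)w_t\rangle\dd t\leq\pi\delta.
\label{eq:res-int}
\end{equation}

The new step is to average before taking a norm. Define
\[
\zeta_s=\Delta^{-is}V\Delta_0^{1/2+is}\xi_0
=\rho^{-is}\cN^\dag\big(\rho_0^{1/2+is}\sigma_0^{-1/2-is}\big)\sigma^{1/2+is},
\qquad\zeta=\int_{\mathbb R}\beta(s)\,\zeta_s\dd s.
\]
Apply $\Delta^{-is}$ to \eqref{eq:power} and integrate against $\beta$. Since
$\Delta^{1/2}\xi=\rho^{1/2}$ and
$\frac12\int_{\mathbb R}(t/x)^{is}\sech(\pi s)\dd s=\sqrt{tx}/(t+x)$, Fubini's theorem
gives
\begin{equation}
\zeta-\rho^{1/2}=\int_0^\infty t\,\Delta^{1/2}(\Delta+t)^{-1}w_t\dd t.
\end{equation}
For any $h$ with $\|h\|_2=1$, Cauchy--Schwarz and \eqref{eq:res-int} now yield
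\begin{equation}
|\langle h,\zeta-\rho^{1/2}\rangle|^2
\leq\pi\delta\int_0^\infty t^{3/2}\langle h,\Delta(\Delta+t)^{-3}h\rangle\dd t
=\frac{3\pi^2}8\,\delta\,\langle h,\Delta^{1/2}h\rangle
\leq\frac{3\pi^2\delta}{8\sqrt\lambda}.
\label{eq:zeta}
\end{equation}

By convexity of $x\mapsto x^\dag x$ and the Schwarz inequality,
$\zeta^\dag\zeta\leq\int\beta(s)\zeta_s^\dag\zeta_s\dd s\leq\bar\cP(\rho_0)$. Let $\Pi$
project onto the positive part of the traceless operator $\rho-\bar\cP(\rho_0)$. Then
\[
\bar\varepsilon=\Tr\{\Pi(\rho-\bar\cP(\rho_0))\}
\leq\|\rho^{1/2}\Pi\|_2^2-\|\zeta\Pi\|_2^2
\leq2\|\rho^{1/2}\Pi\|_2\,\|(\rho^{1/2}-\zeta)\Pi\|_2
\leq2\|\rho^{1/2}-\zeta\|_2.
\]
Together with \eqref{eq:zeta}, this proves \eqref{eq:avg}.

For the last claim, fix $0<\eta\leq1/2$ and take
\[
\sigma_{AB}=\operatorname{diag}(2\lambda,1-2\lambda)\otimes\frac{I_B}2,\qquad
\rho_{AB}^\pm=|0\rangle\langle0|\otimes
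\operatorname{diag}\big(\tfrac12\pm\eta,\tfrac12\mp\eta\big).
\]
The states $\rho^\pm_{AB}$ have the same marginal on $A$, and their normalized trace
distance is $2\eta$. Any fixed recovery channel therefore has error at least $\eta$ on
one of them. For both states,
\[
\delta=\sqrt{2\lambda}\,\Big(1-\tfrac12\sqrt{1+2\eta}-\tfrac12\sqrt{1-2\eta}\Big)
\leq2\sqrt2\,\sqrt\lambda\,\eta^2.
\]
\end{proof}

\appendix

Here we extend Theorem~\ref{thm:main} to arbitrary channels, which strengthens the
theorem in the appendix of \cite{W18}. The parameters may be taken from either end of the
channel. A dilation gives the version with output parameters, whereas the version with
input parameters needs a second energy computation.

\begin{theorem}
\label{thm:chan}
Let $\rho$ be a density operator, $\sigma$ a positive semi-definite operator with
$\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and $\cN$ a quantum channel.
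Let $\cP=\cP_0$ be the Petz map from \eqref{eq:rot}, and set
\[
\delta=\sqrt{F_H}(\cN(\rho),\cN(\sigma))-\sqrt{F_H}(\rho,\sigma),\qquad
\varepsilon=\tfrac12\|\cP(\cN(\rho))-\rho\|_1.
\]
Let $(\omega,\tau)$ be either $(\rho,\sigma)$ or $(\cN(\rho),\cN(\sigma))$. Let $d$ be
the rank of $\tau$ and $\lambda$ its least non-zero eigenvalue. Then
\eqref{eq:b-dim}--\eqref{eq:b-mom} hold. In particular,
\begin{equation}
\sqrt{F_H}(\cN(\rho),\cN(\sigma))\geq\sqrt{F_H}(\rho,\sigma)
+\frac{\sqrt\lambda\,\varepsilon^2}{\min\{2d+1,\ \ln(20/\varepsilon)\}}.
\end{equation}
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:avg}, we may assume that $\rho$, $\sigma$,
$\rho_0=\cN(\rho)$, and $\sigma_0=\cN(\sigma)$ are positive definite.

For the output pair, write $\cN(\cdot)=\Tr_B\{U(\cdot)U^\dag\}$ with $U$ an isometry, and
set $\rho_{AB}=U\rho U^\dag$ and $\sigma_{AB}=U\sigma U^\dag$. Then
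$\cR^\sigma(\cdot)=U\cP(\cdot)U^\dag$, and both $F_H$ and the trace norm are invariant
under $U$. Theorem~\ref{thm:main} applies, since it requires only $\sigma_A$ to be
invertible.

For the input pair, let $r,q,r_0,q_0$ be the square roots of
$\rho,\sigma,\rho_0,\sigma_0$, and let $\{K_k\}$ be Kraus operators for $\cN$. Define
\begin{equation}
X_{kl}=rK_k^\dag r_0^{-1}K_l,\qquad Y_{kl}=K_k^\dag q_0^{-1}K_l\,q,\qquad
\cL(x)=(X_{kl}x-xY_{kl})_{k,l}.
\end{equation}
This map is admissible, because
\[
\sum_{k,l}X_{kl}^\dag X_{kl}=\cN^\dag(r_0^{-1}\rho_0r_0^{-1})=I,\qquad
\sum_{k,l}Y_{kl}Y_{kl}^\dag=\cN^\dag(q_0^{-1}\sigma_0q_0^{-1})=I.
\]
Furthermore,
\[
\sum_{k,l}(X_{kl}r)^\dag(X_{kl}r)=\rho,\qquad
\sum_{k,l}(rY_{kl})^\dag(rY_{kl})=\cP(\rho_0).
\]
Stacking each family into a column and applying \eqref{eq:cv} gives
$\varepsilon\leq\|\cL(r)\|_2$.

It remains to bound the energy. Introduce the positive semi-definite Hermitian form
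\[
\Phi(x,x')\equiv\Tr\{\cN(x)^\dag r_0^{-1}\cN(x')\,q_0^{-1}\}.
\]
By cyclicity of the trace,
\[
\sum_{k,l}\langle xY_{kl},X_{kl}x\rangle
=\sum_{k,l}\Tr\{q_0^{-1}K_kx^\dag rK_k^\dag\,r_0^{-1}K_lxqK_l^\dag\}=\Phi(rx,xq).
\]
Take $x=\dot y$ and use $r\dot y=-yq$ from \eqref{eq:flow}. This gives
\[
\|\cL(\dot y)\|_2^2=2\|\dot y\|_2^2+2\re\Phi(yq,\dot yq)
=2\|\dot y\|_2^2+\frac{\mathrm d}{\mathrm dt}\Phi(yq,yq).
\]
Write $H=\Tr\{rq\}$ and $H_0=\Tr\{r_0q_0\}$. Integrating, we find that the energy equals
$H-\Phi(rq,rq)$. Since $\cN$ preserves the trace,
\[
H=\big\langle r_0^{1/2}q_0^{1/2},\ r_0^{-1/2}\cN(rq)\,q_0^{-1/2}\big\rangle
\leq\sqrt{H_0\,\Phi(rq,rq)}\leq\tfrac12\big(H_0+\Phi(rq,rq)\big).
\]
Hence the energy is at most $H_0-H=\delta$. Both hypotheses in \eqref{eq:hyp} are
satisfied, and Lemma~\ref{lem:gen} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Holevo} A.~S. Holevo, ``On quasiequivalence of locally normal states,''
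\emph{Theor. Math. Phys.}, vol.~13, pp.~1071--1082, 1972.
\bibitem{P86} D.~Petz, ``Quasi-entropies for finite quantum systems,''
\emph{Rep. Math. Phys.}, vol.~23, pp.~57--65, 1986.
\bibitem{Petz1986} D.~Petz, ``Sufficient subalgebras and the relative entropy of states
of a von Neumann algebra,'' \emph{Commun. Math. Phys.}, vol.~105, pp.~123--131, 1986.
\bibitem{Petz1988} D.~Petz, ``Sufficiency of channels over von Neumann algebras,''
\emph{Quart. J. Math.}, vol.~39, pp.~97--108, 1988.
\bibitem{CV17} E.~A. Carlen and A.~Vershynina, ``Recovery map stability for the data
processing inequality,'' arXiv:1710.02409.
\bibitem{W18} M.~M. Wilde, ``Recoverability for Holevo's just-as-good fidelity,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018, arXiv:1801.02800.
\bibitem{CV18} E.~A. Carlen and A.~Vershynina, ``Recovery and the data processing
inequality for quasi-entropies,'' arXiv:1710.08080.
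\bibitem{GW21} L.~Gao and M.~M. Wilde, ``Recoverability for optimized quantum
$f$-divergences,'' arXiv:2008.01668.
\bibitem{Junge} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter, ``Universal
recovery maps and approximate sufficiency of quantum relative entropy,''
arXiv:1509.07127.
\bibitem{Yang} T.-H. Yang, ``Quantum data processing equality,'' arXiv:2609.33815.
\bibitem{VW23} M.~Vernooij and M.~Wirth, ``Derivations and KMS-symmetric quantum Markov
semigroups,'' arXiv:2303.15949.
\bibitem{VW26} M.~Vernooij and M.~Wirth, ``The differential structure of generators of
KMS-symmetric quantum Markov semigroups,'' arXiv:2610.09678.
\bibitem{BEZ} P.~Borwein, T.~Erd\'elyi, and J.~Zhang, ``M\"untz systems and orthogonal
M\"untz--Legendre polynomials,'' \emph{Trans. Amer. Math. Soc.}, vol.~342,
pp.~523--542, 1994.
\end{thebibliography}

\end{document}
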